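\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Local Stability for Generalized Multi-Source Weber Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper gives a short proof of the theorem of Hai, Long, Nam, and Yen on the inner semicontinuity of the local solution mapping of the generalized multi-source Weber problem. The proof consists of one midpoint inequality and one minimization over a ball. It needs neither single-source subproblems nor strict local optimality. In particular, it covers facilities that attract no demand point, which the theorem allows but the original argument does not handle. Brief proofs of the accompanying Lipschitz and upper semicontinuity theorems are also given.
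\end{abstract}

\section{Introduction}

The Fermat--Torricelli problem asks for a point whose total distance to given demand points is least. If several facilities are to be placed, and each demand point uses the nearest one, we obtain the multi-source Weber problem, a basic nonconvex model of facility location and clustering.

The response of such models to changes in the data was studied by Cuong, Yao, and Yen~\cite{CYY} for squared Euclidean distances, and by Cuong, Wen, Yao, and Yen~\cite{CWYY} for Euclidean distances. Long, Nam, Tran, and Van~\cite{LNTV} examined the \textit{generalized multi-source Weber problem} (GMWP), in which distance is measured by a Minkowski function. Existence and stability for set-valued targets are treated in~\cite{LNTT}.

The stability analysis of the GMWP by Hai, Long, Nam, and Yen~\cite{HLNY} culminates in their Theorem~5.7, which we regard as the main theorem. It says that, when the unit ball is strictly convex, a local solution persists under small changes of the data if the attraction sets of its facilities are disjoint and the nonempty ones are not collinear. To our knowledge, theirs is the only earlier argument at this generality. (We know the more restrictive Euclidean version \cite[Theorem~5.1]{CWYY} only through its description in~\cite{HLNY}.) That argument splits the objective into single-source functions, proves each of them strictly convex by means of a cited equality case of the triangle inequality, infers that the solution is strict, and applies a separate persistence theorem proved with convergent subsequences. The inference of strictness fails if some facility attracts no demand point; see Example~\ref{ex:idle}.

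We prove the full theorem directly. With the non-attractive facilities held fixed, a single midpoint inequality shows that the cost on a small sphere exceeds the cost at its center. This remains true for nearby data, so a minimizer over the ball is an interior point.

The ingredients are known, and our contribution is the shorter and complete route. Local constancy of the nearest facilities appears, for fixed data, in \cite[Lemma~3.8]{LNTV} and is used in~\cite{HLNY}. Picking a demand point off the line through two candidates is the classical way to prove uniqueness of Fermat--Torricelli points; see Martini, Swanepoel, and Weiss \cite[Theorem~3.22]{MSW}. Trapping a minimizer inside a ball is standard in perturbation theory; see Robinson~\cite{Rob} for a general study of the persistence of local minimizers.

Section~\ref{sec2} contains the definitions. Sections~\ref{sec3} and~\ref{sec4} condense the proofs of the Lipschitz and global stability theorems of~\cite{HLNY}. Section~\ref{sec5}, which is independent of those two sections, proves the main theorem. Section~\ref{sec6} gives closing comments.

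All spaces $\mathbb R^d$ carry the Euclidean norm $\|\cdot\|$. We write $\mathbb B[c;r]$ for the closed ball with center $c$ and radius $r$, and $\operatorname{int}(C)$ for the interior of a set~$C$.

\section{Auxiliary results and problem settings}\label{sec2}

\subsection{Auxiliary results}

Fix a compact convex set $F\subset\mathbb R^n$ with $0\in\operatorname{int}(F)$. Its \textit{Minkowski function} and its \textit{polar set} are
\[
\rho_F(u)=\inf\{t\ge0\mid u\in tF\},\qquad
F^\circ=\{v\mid \langle v,u\rangle\le1\text{ for all }u\in F\}.
\]
For a compact set $C$, put $\|C\|=\max_{u\in C}\|u\|$. We use the following textbook facts.
\begin{enumerate}[(F1)]
\item $\rho_F$ is continuous, positively homogeneous, and subadditive.
\item If $u\ne0$, then $\rho_F(u)>0$ and $u/\rho_F(u)\in F$. If $w\in\operatorname{int}(F)$, then $\rho_F(w)<1$.
\item $\rho_F(u)\le\|F^\circ\|\|u\|$ and $\|u\|\le\|F\|\rho_F(u)$. Hence $\rho_F(-u)\le\|F\|\|F^\circ\|\rho_F(u)$.
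\end{enumerate}
Indeed, the formula $\rho_F(u)=\max_{v\in F^\circ}\langle v,u\rangle$ of \cite[Theorem~14.5]{Roc} gives (F1) and the first inequality in (F3). Fact (F2) follows from the definition and the compactness of $F$, and it gives the second inequality in (F3).

\begin{Definition}
Let $G$ be a set-valued mapping between Euclidean spaces.
\begin{enumerate}[(i)]
\item $G$ is \textit{upper semicontinuous} at $\bar a$ if each open set containing $G(\bar a)$ contains $G(a)$ for all $a$ near $\bar a$.
\item $G$ is \textit{inner semicontinuous} at $(\bar a,\bar x)$, where $\bar x\in G(\bar a)$, if each open set containing $\bar x$ meets $G(a)$ for all $a$ near $\bar a$.
\end{enumerate}
\end{Definition}

\subsection{Generalized multi-source Weber problems}

Let $1\le k\le m$, $I=\{1,\dots,m\}$, and $J=\{1,\dots,k\}$. Given demand points $a=(a^1,\dots,a^m)\in\mathbb R^{nm}$, not necessarily distinct, the GMWP seeks facilities $x=(x^1,\dots,x^k)\in\mathbb R^{nk}$ that minimize the continuous function
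\begin{equation}\label{eq:f}
f(x,a)=\sum_{i\in I}\min_{j\in J}\rho_F(x^j-a^i).
\end{equation}
The \textit{optimal value} is $\mathcal V(a)=\inf_x f(x,a)$. The sets of global and local minimizers of $f(\cdot,a)$ are denoted by $S(a)$ and $S_{loc}(a)$. A local solution is \textit{strict} if it is the only minimizer on one of its neighborhoods.

\begin{Definition}
The \textit{attraction set} of the facility $x^j$ is
\[
A[x^j]=\Big\{a^i\;\Big|\; i\in I,\ \rho_F(x^j-a^i)=\min_{s\in J}\rho_F(x^s-a^i)\Big\}.
\]
The facility is \textit{attractive} if this set is nonempty. For the pair $(\bar x,\bar a)$, we write $\bar A[\bar x^j]$.
\end{Definition}

\section{Lipschitz stability of the objective and optimal value functions}\label{sec3}

One estimate yields both \cite[Proposition~3.1]{HLNY} and \cite[Theorem~3.3]{HLNY}.

\begin{theorem}
For all $x,y\in\mathbb R^{nk}$ and $a,b\in\mathbb R^{nm}$,
\begin{equation}\label{eq:lip}
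|f(x,a)-f(y,b)|\le\|F^\circ\|\big(m\|x-y\|+\sqrt m\,\|a-b\|\big).
\end{equation}
Consequently, $f$ is $m\sqrt2\,\|F^\circ\|$-Lipschitz and $\mathcal V$ is $\sqrt m\,\|F^\circ\|$-Lipschitz.
\end{theorem}

\begin{proof}
By (F1) and (F3),
\[
\rho_F(x^j-a^i)\le\rho_F(y^j-b^i)+\|F^\circ\|\big(\|x-y\|+\|a^i-b^i\|\big).
\]
Minimize over $j$, sum over $i$, and use $\sum_i\|a^i-b^i\|\le\sqrt m\,\|a-b\|$. By symmetry, this proves~\eqref{eq:lip}. The Cauchy--Schwarz inequality and $m^2+m\le2m^2$ give the constant for $f$. Setting $y=x$ and taking infima gives the constant for~$\mathcal V$.
\end{proof}

\section{Stability of global solution mappings}\label{sec4}

The next two results are \cite[Theorems~4.2 and~4.6]{HLNY}. The two relocations in the first proof come from \cite[Theorems~3.3 and~3.4]{LNTV} and~\cite{HLNY}.

\begin{theorem}\label{thm:ball}
Suppose that $a^1,\dots,a^m$ are pairwise distinct. Then $S(a)$ is nonempty and compact, and every $x\in S(a)$ satisfies
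\begin{equation}\label{eq:ball}
\rho_F(x^j-a^p)\le(1+\|F\|\|F^\circ\|)\max_{i\in I}\rho_F(a^p-a^i)\qquad(j\in J,\ p\in I).
\end{equation}
\end{theorem}

\begin{proof}
The function $f(\cdot,a)$ is the minimum of the finitely many functions $\sum_i\rho_F(x^{\sigma(i)}-a^i)$ with $\sigma\colon I\to J$. Each is continuous, and coercive in the variables it involves, so it attains its infimum. Thus $S(a)\neq\emptyset$.

Fix $x\in S(a)$, $j\in J$, and $p\in I$. The facility $x^j$ is attractive. Otherwise, we could lower the cost by moving it to a demand point occupied by none of the other $k-1<m$ facilities. Moving the attractive facility $x^j$ to $a^p$ would lower the cost if $\rho_F(a^p-a^i)<\rho_F(x^j-a^i)$ held for all $i$. So this inequality fails for some $i$, and then
\[
\rho_F(x^j-a^p)\le\rho_F(x^j-a^i)+\rho_F(a^i-a^p)\le\rho_F(a^p-a^i)+\rho_F(a^i-a^p).
\]
Now (F3) gives~\eqref{eq:ball} and shows that the closed set $S(a)$ is bounded.
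\end{proof}

\begin{theorem}
If $\bar a^1,\dots,\bar a^m$ are pairwise distinct, then $S$ is upper semicontinuous at $\bar a$.
\end{theorem}

\begin{proof}
Otherwise, there are an open set $V\supset S(\bar a)$, data $a_\ell\to\bar a$, and points $x_\ell\in S(a_\ell)\setminus V$. Theorem~\ref{thm:ball} applies to $a_\ell$ for large $\ell$, so $(x_\ell)$ is bounded and has a cluster point $y\notin V$. Passing to the limit in $f(x_\ell,a_\ell)\le f(x,a_\ell)$ for each fixed $x$ gives $y\in S(\bar a)\subset V$, a contradiction.
\end{proof}

\section{Stability of local solution mappings}\label{sec5}

The set $F$ is \textit{strictly convex} if the open segment between any two distinct points of $F$ lies in $\operatorname{int}(F)$. This assumption enters only through the following familiar inequality.

\begin{lemma}\label{lem:triangle}
If $F$ is strictly convex and $u,v\in\mathbb R^n$ are linearly independent, then $\rho_F(u+v)<\rho_F(u)+\rho_F(v)$.
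\end{lemma}

\begin{proof}
Put $s=\rho_F(u)$ and $t=\rho_F(v)$. The point $w=(u+v)/(s+t)$ lies strictly between the distinct points $u/s$ and $v/t$ of $F$. Hence $\rho_F(w)<1$ by (F2).
\end{proof}

We now prove the main theorem, \cite[Theorem~5.7]{HLNY}.

\begin{theorem}\label{thm:main}
Let $F$ be strictly convex, let $\bar x\in S_{loc}(\bar a)$, and put $\widehat J=\{j\in J\mid\bar A[\bar x^j]\ne\emptyset\}$. Suppose that
\begin{enumerate}
\item[{\rm (i)}] the sets $\bar A[\bar x^j]$, $j\in J$, are pairwise disjoint;
\item[{\rm (ii)}] none of the sets $\bar A[\bar x^j]$, $j\in\widehat J$, is contained in a line.
\end{enumerate}
Then $S_{loc}$ is inner semicontinuous at $(\bar a,\bar x)$.
\end{theorem}

\begin{proof}
Let $V$ be an open set containing $\bar x$. By (i), each $\bar a^i$ is strictly nearer to one facility, with index $\sigma(i)\in\widehat J$, than to all the others. These finitely many strict inequalities persist near $(\bar x,\bar a)$. So, for a small $r>0$, the ball $B=\mathbb B[\bar x;r]$ lies in $V$, the point $\bar x$ minimizes $f(\cdot,\bar a)$ on $B$, and
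\begin{equation}\label{eq:local}
f(x,a)=\sum_{i\in I}\rho_F(x^{\sigma(i)}-a^i)\qquad(x\in B,\ a\in\mathbb B[\bar a;r]).
\end{equation}
Consider the compact set
\[
K=\big\{x\in\mathbb R^{nk}\;\big|\;\|x-\bar x\|=r,\ \ x^j=\bar x^j\text{ for all }j\notin\widehat J\big\}.
\]

If $x\in K$, then $x^j\ne\bar x^j$ for some $j\in\widehat J$. By (ii), some $\bar a^p$ with $\sigma(p)=j$ lies off the line through $x^j$ and $\bar x^j$, so $x^j-\bar a^p$ and $\bar x^j-\bar a^p$ are linearly independent. Applying Lemma~\ref{lem:triangle} to the term $i=p$ below, and subadditivity to the others, we get
\begin{equation}\label{eq:mid}
\begin{aligned}
2f(\bar x,\bar a)\le2f\Big(\frac{x+\bar x}2,\bar a\Big)
&=\sum_{i\in I}\rho_F\big((x^{\sigma(i)}-\bar a^i)+(\bar x^{\sigma(i)}-\bar a^i)\big)\\
&<f(x,\bar a)+f(\bar x,\bar a).
\end{aligned}
\end{equation}
Thus the property
\begin{equation}\label{eq:wall}
f(\bar x,a)<f(x,a)\quad\text{for all }x\in K
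\end{equation}
holds for $a=\bar a$. Since $f$ is continuous and $K$ is compact, it holds for all $a$ in a neighborhood $U\subset\mathbb B[\bar a;r]$ of $\bar a$.

Given $a\in U$, let $y$ minimize $f(\cdot,a)$ on $B$. We may replace $y^j$ by $\bar x^j$ for all $j\notin\widehat J$, because this keeps $y$ in $B$ and these components do not occur in~\eqref{eq:local}. By~\eqref{eq:wall}, $y\notin K$, and therefore $\|y-\bar x\|<r$. So $y$ is an interior minimizer on~$B$, and $y\in S_{loc}(a)\cap V$.
\end{proof}

The end of this proof also yields \cite[Theorem~5.2]{HLNY}, for which $F$ need not be strictly convex.

\begin{proposition}
If $\bar x$ is a strict local solution at $\bar a$, then $S_{loc}$ is inner semicontinuous at $(\bar a,\bar x)$.
\end{proposition}

\begin{proof}
Let $K$ be the whole boundary of a sufficiently small closed ball $B$ centered at $\bar x$. Then~\eqref{eq:wall} holds at $\bar a$ by strictness, and near $\bar a$ by compactness. For such $a$, a minimizer of $f(\cdot,a)$ on $B$ is interior and so belongs to $S_{loc}(a)$.
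\end{proof}

\begin{remark}
Theorem~\ref{thm:main} remains true if (ii) is waived for attraction sets consisting of one point, such as the one in \cite[Example~5.9]{HLNY}. Indeed, if $\bar A[\bar x^j]=\{b\}$, then $\bar x^j=b$, since otherwise a small step toward $b$ would lower~\eqref{eq:local}. Let $x\in K$. If a facility with a noncollinear attraction set has moved, then~\eqref{eq:mid} applies. If not, the terms of the moved facilities rise from zero to positive values, and the other terms are unchanged. In both cases~\eqref{eq:wall} holds at $\bar a$, and the proof ends as before.
\end{remark}

The argument in~\cite{HLNY} passes through the claim that the hypotheses of Theorem~\ref{thm:main} make $\bar x$ a strict local solution. The following example shows that they do not.

\begin{example}\label{ex:idle}
Let $F$ be the Euclidean unit disc, and let the demand points be $(\pm1,0)$ and $(0,\pm1)$. Take $k=2$, $\bar x^1=(0,0)$, and $\bar x^2=(10,0)$. The first facility attracts all four points and the second attracts none, so (i) and (ii) hold. For $x$ near $\bar x$, the triangle inequality applied to opposite demand points gives
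\[
f(x,\bar a)=\sum_{i=1}^4\|x^1-\bar a^i\|\ge4=f(\bar x,\bar a).
\]
Hence $\bar x\in S_{loc}(\bar a)$, and Theorem~\ref{thm:main} applies. However, $\bar x$ is not strict, because small changes of $x^2$ leave the cost unchanged.
\end{example}

\section{Conclusions}\label{sec6}

The inner semicontinuity theorem of~\cite{HLNY} holds as stated, including the case of non-attractive facilities. Disjointness of the attraction sets fixes the assignment of demand points, strict convexity and noncollinearity make one triangle inequality strict, and compactness supplies the perturbed local solution. The proof is qualitative. An estimate of how far the solution moves would call for quantitative information on the convexity of~$F$.

\end{document}
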